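# Optimal CDF Smoothing for Least-Squares Learned Indexes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index predicts the rank of a key with a regression model (Kraska et al., SIGMOD'18). The model becomes more accurate if suitable *virtual keys* are added to its training data, a technique called CDF smoothing (Amarasinghe et al., EDBT'25). Choosing these keys optimally has been stated to be NP-hard, and the existing methods are heuristics. We determine the complexity of this learning problem for $n$ integer keys and a budget of $\lambda$ virtual keys.

(i) We compute a jointly optimal set of virtual keys and regression line in time polynomial in $n$, $\lambda$ and the bit length of the keys. Unless P = NP, the problem is therefore not NP-hard for the budgets $\lambda=O(n)$ for which it was proposed.

(ii) For a prescribed number of virtual keys, we give a $(1+\varepsilon)$-approximation in nearly quadratic time.

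(iii) We prove that the problem is NP-hard when $\lambda$ is written in binary.

(iv) For models with $d$ features and loss measured on the real keys, we give an exact $(n+\lambda)^{O(d)}$-time algorithm. The order of this exponent is optimal under the Exponential Time Hypothesis.

## 1 Introduction

A learned index [8] fits a model to the empirical cumulative distribution function (CDF) of a sorted array. A lookup starts at the predicted position and searches outward, so its cost grows with the prediction error.

One way to reduce this error is to change the data. Amarasinghe et al. [1] insert virtual keys that make the CDF closer to a line, and then refit the model. This is data augmentation with an unusual feature: the labels are ranks, so each new point changes the label of every point to its right. Moreover, the number of possible locations is exponential in the bit length of the keys.

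The authors of [1] take the budget to be a fraction of $n$. They state that the problem is NP-hard, arguing from Knapsack, and propose greedy methods. To our knowledge, no efficient algorithm with a guarantee was known. Three questions arise:

- Where do optimal virtual keys lie?
- Can they be found, or approximated, in polynomial time?
- Which parameters make the problem hard?

We answer them as follows.

- **Structure.** For a fixed line, the virtual keys can be optimized independently. Apart from a run at each end of the range, they lie on a rounded arithmetic progression (Theorem 1).
- **Stability.** A jointly optimal key set remains optimal for every line sufficiently close to its regression line, with an explicit radius (Theorem 2).
- **Algorithms.** Two nested grids of lines yield the exact optimum, and their sizes do not depend on the key range (Theorem 3). Smaller grids yield an approximation scheme (Theorem 4). We also treat richer models and several segments (Theorem 5, Corollary 1).
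- **Hardness.** Under standard assumptions, the running time cannot be polynomial in $\log\lambda$, and its exponent must grow linearly with the number of features (Theorems 6 and 7).

**Summary of Results.** In Table 1, $m$ is the number of virtual keys, $N=n+m$, and $U$ is the length of the key range. A budget $\lambda$ is handled by trying every $m\le\lambda$.

*Table 1. Complexity of CDF smoothing.*

| Task | Result |
|---|---|
| Greedy insertion [1] | No finite approximation ratio |
| Best $m$ keys for a given line | $O(N\log N)$ |
| Best $m$ keys and line | $O(m^4N^8\log N)$ |
| The same, within a factor $1+\varepsilon$ | $O(\varepsilon^{-1}N^2\log N\log(NU))$ |
| Budget written in binary | NP-hard |
| $d$ features, loss on real keys | $(n+\lambda)^{\Theta(d)}$ under ETH |

Section 2 reviews earlier work, and Section 3 defines the problem. Sections 4 and 5 give the algorithms, and Section 6 gives the lower bounds. Sections 7 to 9 discuss the results and conclude.

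## 2 Related Work

### 2.1 Learned Indexes

Learned indexes were introduced by Kraska et al. [8]. Their theory includes bounds on the length of linear segments [5], upper bounds on query time [16], and lower bounds for piecewise models [3]. These analyses take the key set as given. Several systems instead leave empty slots in the array, including ALEX [4] and the gap-insertion method of Li et al. [10]. Amarasinghe et al. [1] pose the choice of slots as the least-squares problem studied here.

### 2.2 Insertions into Regression over CDFs

Kornaropoulos et al. [7] insert keys to *increase* the loss. Sato, Aumüller and Matsui [11] prove that the keys of an optimal attack are attached to real keys, by comparing a run of consecutive keys with its two unit shifts. They also bound the attack's effect by fixing the slope and solving the remaining problem. Section 4 uses both devices. Their later work [12] attacks piecewise linear models.

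For minimization, an optimal key can lie deep inside a gap, so their characterization does not supply a small set of candidates.

## 3 Problem Statement and Existing Methods

### 3.1 Problem Statement

Let $K=\{k_1<\dots<k_n\}\subset\mathbb Z$ be the *real keys*, with $n\ge2$ and $U=k_n-k_1$. The other integers in $[k_1,k_n]$ are *free*, and we list them as $a_1<\dots<a_M$. For a set $V$ of free integers, $r_V(x)$ is the rank of $x$ in $K\cup V$, counted from 1.

**Definition 1 (Losses).** For a line $\ell(x)=wx+b$, let
$$L(V;\ell)=\sum_{x\in K\cup V}(\ell(x)-r_V(x))^2 .$$
The *full loss* and the *real-key loss* are
$$E(V)=\min_\ell L(V;\ell),\qquad E_0(V)=\min_\ell\sum_{x\in K}(\ell(x)-r_V(x))^2 .$$

**Definition 2 (CDF Smoothing, after [1]).** Given $K$ and $\lambda$, find a set $V$ of at most $\lambda$ free integers that minimizes $E(V)$. The *real-key version* minimizes $E_0(V)$.

**Cost Model.** We translate the keys so that $k_1=0$, and count arithmetic operations, including rounding. The algorithms of Theorems 3 and 4 use rationals of $O(\log(NU))$ and $O(\log(NU/\varepsilon))$ bits, respectively.

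### 3.2 Existing Methods

The greedy method repeatedly inserts the single key that gives the smallest loss after refitting.

**Observation 1.** *The greedy method has no finite approximation ratio.*

Take $K=\{0,2,8\}$ and $\lambda=2$. The loss vanishes only if $K\cup V$ is an arithmetic progression, which forces $V=\{4,6\}$. However,
$$E(\{4\})=\tfrac6{35},\qquad E(\{5\})=\tfrac2{49},\qquad E(\{6\})=\tfrac1{10}.$$
The first greedy key is therefore neither 4 nor 6, and the final loss is positive.

## 4 Optimal Placement for a Fixed Line

Through Section 5.3, we fix $|V|=m$ and put $N=n+m$. We assume $1\le m<M$, since the other cases leave nothing to choose.

Identify $V$ with its increasing vector $(v_1,\dots,v_m)$. Then $v_t$ belongs to the window
$$W_t=\{a_t,a_{t+1},\dots,a_{M-m+t}\}.$$
Call $v_t$ *pinned* if it is the first or last element of $W_t$, and *floating* otherwise. If $v_t=a_{i_t}$, then $i_t-t$ is nondecreasing. Thus the keys pinned on the left form a prefix of $V$, and those pinned on the right form a suffix.

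Let $F(u)=|\{k\in K:k\le u\}|$, so that $r_V(v_t)=t+F(v_t)$. Define
$$A_t^\ell(v)=\int_{k_1}^{v}\bigl(\ell(u)-t-F(u)\bigr)\,du,\qquad \Phi_\ell(V)=\sum_{t=1}^m A_t^\ell(v_t).$$

**Theorem 1.** *Let $\ell$ have slope $w\in(0,1)$.*

*(a) If each $v_t$ minimizes $A_t^\ell$ over $W_t$, then $v_1<\dots<v_m$. The sets obtained in this way are exactly the minimizers of $L(\cdot\,;\ell)$.*

*(b) Each floating key of a minimizer satisfies $|\ell(v_t)-r_V(v_t)|\le w/2$.*

*(c) A minimizer, denoted $\mathrm{Place}(\ell)$, can be computed in $O(N\log N)$ operations.*

The proof starts from an identity that removes the interaction between virtual keys.

**Lemma 1.** *If $\ell$ has slope $w$, then $L(V;\ell)-2w\,\Phi_\ell(V)$ is the same for all $V$ of size $m$.*

*Proof.* The sum of the ranks and the sum of their squares depend only on $N$. Up to a constant, $L(V;\ell)$ therefore equals
$$\sum_t\ell(v_t)^2-2w\sum_{x\in K\cup V}x\,r_V(x).$$
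We have $\ell(v)^2=\ell(k_1)^2+2w\int_{k_1}^v\ell$. Counting each pair of keys at its larger member gives
$$\sum_x x\,r_V(x)=\sum_i i\,k_i+\sum_t\Bigl(t\,v_t+\sum_i\max(v_t,k_i)\Bigr).$$
Finally, $v\mapsto tv+\sum_i\max(v,k_i)$ is an antiderivative of $t+F$. ∎

*Proof of Theorem 1.* Write $A_t=A_t^\ell$ and $e_t(v)=\ell(v)-t-F(v)$. Let $v$ be free, and let $v-g$ and $v+g'$ be the neighboring free integers, when they exist. The other integers between these neighbors are all real keys. Integration gives
$$A_t(v)-A_t(v-g)=g\Bigl[e_t(v)-\tfrac w2+\tfrac{(1-w)(g-1)}2\Bigr],$$
$$A_t(v+g')-A_t(v)=g'\Bigl[e_t(v)+\tfrac w2-\tfrac{(1-w)(g'-1)}2\Bigr].$$
Consequently, a minimizer $v_t$ of $A_t$ over $W_t$ satisfies
$$v_t\ne\min W_t\ \Rightarrow\ e_t(v_t)\le \tfrac w2,\qquad v_t\ne\max W_t\ \Rightarrow\ e_t(v_t)\ge-\tfrac w2. \tag{1}$$

Suppose $v_{t+1}\le v_t$. Both points then lie in $W_t\cap W_{t+1}$, so
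$$A_t(v_t)\le A_t(v_{t+1}),\qquad A_{t+1}(v_{t+1})\le A_{t+1}(v_t).$$
Since $A_{t+1}(v)=A_t(v)-(v-k_1)$, adding these inequalities gives $v_t\le v_{t+1}$. Hence both equal some $v$, which is neither $\min W_t$ nor $\max W_{t+1}$. By (1), $e_t(v)\le w/2$ and $e_t(v)-1\ge-w/2$. This contradicts $w<1$.

The independent minimizers are thus increasing, and Lemma 1 gives (a). Part (b) follows from (1).

For (c), note that on the gap $(k_j,k_{j+1})$ the function $A_t$ is a convex quadratic with vertex $\ell^{-1}(t+j)$. Rounding and clipping this vertex gives the best point of $W_t$ in the gap. Its value takes $O(1)$ operations once the prefix sums of $K$ and the window ends have been computed, which takes $O(N)$ operations.

Solve the middle index $t$ by scanning all gaps. By (a), the smaller indices need only the gaps up to the selected one, and the larger indices only those from it onward. This recursion has $O(\log N)$ levels, each costing $O(N)$. ∎

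## 5 Joint Optimization of Keys and Model

Let $V^*$ minimize $E$ among sets of size $m$. Write $\mathrm{OPT}=E(V^*)$, let $r^*$ be its rank function, and let $\ell^*$ be its regression line. In this section $w$ denotes the slope of $\ell^*$. For an affine function $\ell$, put
$$\|\ell\|=\max(|\ell(k_1)|,|\ell(k_n)|)=\max_{[k_1,k_n]}|\ell|.$$

Let $\ell_c$ be the line through $(k_1,1)$ and $(k_n,N)$. Then
$$\frac N{2U}\le w<1,\qquad \|\ell^*-\ell_c\|^2\le\mathrm{OPT}\le\frac{N^3}{12}. \tag{2}$$
To see the slope bounds, sort $K\cup V^*$ as $x_1<\dots<x_N$, so that
$$w=\frac{\sum_{i<j}(x_j-x_i)(j-i)}{\sum_{i<j}(x_j-x_i)^2}.$$
The numerator equals $\frac N2\sum_{i<j}(x_j-x_i)$, which gives the lower bound. Also $j-i\le x_j-x_i$, strictly for $(i,j)=(1,N)$ because $m<M$. The other two bounds follow from the residuals at $k_1,k_n$ and from fitting a constant.

For every $V$ of size $m$, we have $L(V;\ell^*)\ge E(V)\ge L(V^*;\ell^*)$. Hence Theorem 1(b) applies to $V^*$ and $\ell^*$.

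### 5.1 Stability of Optimal Solutions

**Theorem 2.** *Let $\ell$ have slope in $(0,1)$, and let $V=\mathrm{Place}(\ell)$. Then, for every $t$,*
$$|v_t-v_t^*|\le\frac{2N}{w}\,\|\ell-\ell^*\|.$$
*In particular, $V=V^*$ whenever $\|\ell-\ell^*\|<w/(2N)$.*

We need a lattice comparison of the kind introduced by Topkis [15]. A function is *separable* if it is a sum of functions of single coordinates. Two vectors are *comparable* if one is coordinatewise at most the other.

**Lemma 2.** *Let $\mathcal Z$ be a finite set of vectors closed under coordinatewise maximum and minimum. Let $z^*\in\mathcal Z$, $\kappa>0$ and $\delta\ge0$. Suppose that a separable function $\Phi$ satisfies*
$$\Phi(z)-\Phi(z^*)\ge\kappa\|z-z^*\|_1^2-\delta\|z-z^*\|_1$$
*for all $z\in\mathcal Z$ comparable with $z^*$. Then every minimizer $z$ of $\Phi$ satisfies $\|z-z^*\|_\infty\le\delta/\kappa$.*

*Proof.* Let $z^+$ and $z^-$ be the coordinatewise maximum and minimum of $z$ and $z^*$. Separability gives
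$$\Phi(z^+)+\Phi(z^-)=\Phi(z)+\Phi(z^*).$$
Both terms on the left are at least $\Phi(z)$, so both are at most $\Phi(z^*)$. The hypothesis yields $\|z^\pm-z^*\|_1\le\delta/\kappa$. Each coordinate of $z$ agrees with $z^+$ or with $z^-$. ∎

The quadratic term comes from refitting the intercept. The same effect underlies Hartigan's method for $k$-means [14].

*Proof of Theorem 2.* Increasing vectors of free integers are closed under coordinatewise maximum and minimum. Let $Z$ be such a vector comparable with $V^*$, and put $s=\|Z-V^*\|_1$.

The residuals of $\ell^*$ on $K\cup V^*$ sum to zero. Its residuals on $K\cup Z$ therefore sum to $w\sum_t(z_t-v_t^*)=\pm ws$. Subtracting their mean from $\ell^*$ lowers the loss by $w^2s^2/N$, so
$$L(V^*;\ell^*)\le E(Z)\le L(Z;\ell^*)-w^2s^2/N.$$
By Lemma 1, $\Phi_{\ell^*}(Z)-\Phi_{\ell^*}(V^*)\ge ws^2/(2N)$. Replacing $\ell^*$ by $\ell$ changes this difference by $\sum_t\int_{v_t^*}^{z_t}(\ell-\ell^*)$, whose absolute value is at most $s\|\ell-\ell^*\|$. Apply Lemma 2 to $\Phi_\ell$, with $\kappa=w/(2N)$ and $\delta=\|\ell-\ell^*\|$. ∎

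### 5.2 Exact Algorithm

**Theorem 3.** *An optimal set of $m$ virtual keys can be computed in $O(m^4N^8\log N)$ operations. Hence CDF smoothing is solvable in time polynomial in $n$, $\lambda$ and $\log U$.*

Theorem 2 alone gives only a pseudopolynomial algorithm, because $w$ can be as small as about $N/U$. We remove this dependence in two steps. A coarse approximation of $\ell^*$ reveals the optimal *ranks*, and those ranks locate $\ell^*$ to within $mw/2$.

**Lemma 3.** *Let $\ell$ have slope in $(0,1)$ and satisfy $\|\ell-\ell^*\|\le1/(8N)$. Put $V=\mathrm{Place}(\ell)$. If $w>1/4$, then $V=V^*$. Otherwise, for every floating key $v_t^*$, the integer nearest to $\ell(v_t)$ is $r^*(v_t^*)$.*

*Proof.* Theorem 2 gives $|v_t-v_t^*|\le1/(4w)$, which is less than 1 in the first case. In the second case, Theorem 1(b) gives
$$|\ell(v_t)-r^*(v_t^*)|\le\|\ell-\ell^*\|+w|v_t-v_t^*|+\frac w2\le\frac1{8N}+\frac14+\frac18<\frac12.\qquad∎$$

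Call the real keys and the pinned keys of $V^*$ the *anchors*.

**Lemma 4.** *Let $\ell^\circ$ be the regression line of the points $(x,r^*(x))$, where $x$ ranges over the anchors. Then $\|\ell^\circ-\ell^*\|\le mw/2$.*

*Proof.* Put $\delta=\ell^*-\ell^\circ$ and $e=\ell^*-r^*$. The normal equations of the two regressions give
$$\sum_{\text{anchors}}(e-\delta)\delta=0,\qquad \sum_{K\cup V^*}e\,\delta=0.$$
Since $k_1$ and $k_n$ are anchors, Theorem 1(b) yields
$$\|\delta\|^2\le\sum_{\text{anchors}}\delta^2=-\sum_{\text{floating}}e\,\delta\le\frac{mw}2\|\delta\|.\qquad∎$$

For $\rho>0$ and a positive integer $J$, let $\mathrm{Grid}(\ell_0,\rho,J)$ be the set of lines $\ell$ with slope in $(0,1)$ such that $\ell-\ell_0$ takes values in $\{j\rho/J:j\in\mathbb Z,\ |j|\le J\}$ at both $k_1$ and $k_n$. It has $O(J^2)$ members.

**Lemma 5.** *If $\|\ell^*-\ell_0\|\le\rho$ and $\eta:=\rho/J<N/4$, then the grid contains a line within distance $\eta$ of $\ell^*$ whose slope lies in $[(1-4\eta/N)w,\ w]$.*

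*Proof.* Round $\ell^*(k_1)$ up and $\ell^*(k_n)$ down to grid values. By (2), the slope decreases by at most $2\eta/U\le4\eta w/N$, so it stays in $(0,1)$. ∎

**Algorithm 1 (Exact Smoothing).** Let $R=\lceil N^{3/2}\rceil$. For each line $\ell\in\mathrm{Grid}(\ell_c,R,8NR)$, with slope $\hat w$, do the following.

1. Compute and record $V=\mathrm{Place}(\ell)$.
2. For each pair $m_L,m_R\ge0$ with $m_L+m_R\le m$:
   - Pin the first $m_L$ virtual keys on the left and the last $m_R$ on the right. If the $t$-th key is pinned at $x$, give it rank $t+F(x)$.
   - Give every other index $t$ the rank nearest to $\ell(v_t)$. Skip this pair unless the $m$ ranks are distinct members of $\{1,\dots,N\}$.
   - Assign the remaining ranks, in order, to $K$. Fit a line $\ell^\circ$ to the real and pinned keys.
   - Record $\mathrm{Place}(\ell')$ for every $\ell'\in\mathrm{Grid}(\ell^\circ,m\hat w,4mN)$.

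Return a recorded set with the smallest loss $E$.

*Proof of Theorem 3.* Every recorded set is feasible, so it suffices to show that $V^*$ is recorded.

By (2) and Lemma 5, some line of the outer grid satisfies $\|\ell-\ell^*\|\le1/(8N)$ and $w/2\le\hat w\le w$. If $w>1/4$, step 1 records $V^*$ by Lemma 3.

Otherwise, consider the pair $(m_L,m_R)$ that counts the pinned keys of $V^*$. By Lemma 3, all assigned ranks are correct. Lemma 4 then gives $\|\ell^\circ-\ell^*\|\le m\hat w$. By Lemma 5, the inner grid contains a line $\ell'$ with
$$\|\ell'-\ell^*\|\le\frac{\hat w}{4N}<\frac w{2N}.$$
Theorem 2 shows that $\mathrm{Place}(\ell')=V^*$.

There are $O(N^5)$ outer lines, $O(m^2)$ pairs for each, and $O(m^2N^2)$ inner lines for each pair. Placing and evaluating one set costs $O(N\log N)$. ∎

### 5.3 Approximation Scheme

**Theorem 4.** *For $0<\varepsilon\le1/2$, a set of $m$ virtual keys with loss at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in $O(\varepsilon^{-1}N^2\log N\log(NU))$ operations.*

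*Proof.* Let $J=\lceil2\sqrt{N/\varepsilon}\rceil$. For every power of two $\rho\in[1/(NU),2N^2]$, run Place on each line of $\mathrm{Grid}(\ell_c,\rho,J)$. Return the best set. This has the stated cost.

If $\mathrm{OPT}=0$, then $\ell^*=\ell_c$, and this line is tried.

Otherwise, $\mathrm{OPT}$ is the Gram determinant of $(\mathbf 1,x,r^*)$ divided by that of $(\mathbf 1,x)$. The first is a positive integer, and the second is at most $N^2U^2$. Thus $\sqrt{\mathrm{OPT}}\ge1/(NU)$, and some tried $\rho$ satisfies $\sqrt{\mathrm{OPT}}\le\rho<2\sqrt{\mathrm{OPT}}$. For this $\rho$,
$$\eta=\rho/J\le\sqrt{\varepsilon\,\mathrm{OPT}/N}\le N/\sqrt{24}<N/4.$$
Let $\ell$ be the line given by Lemma 5. The normal equations of $\ell^*$ imply
$$E(\mathrm{Place}(\ell))\le L(V^*;\ell)=\mathrm{OPT}+\sum_{x\in K\cup V^*}(\ell-\ell^*)(x)^2\le\mathrm{OPT}+N\eta^2\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

### 5.4 Richer Models and Several Segments

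Suppose each real key has a feature vector in $\mathbb Q^d$, and the constant function lies in the span of the features. Define $E_0$ with linear combinations of these features in place of lines. This includes lines ($d=2$), polynomials, and splines with fixed knots.

**Theorem 5.** *The real-key version with $d$ features can be solved exactly in time $(n+\lambda)^{O(d)}$ times a polynomial in the input length.*

*Proof.* The attainable rank vectors of the real keys form the set
$$\mathcal Z=\{r\in\mathbb Z^n:\ r_1=1,\ \ r_n\le n+\lambda,\ \ 1\le r_{i+1}-r_i\le k_{i+1}-k_i\}.$$
It is defined by bounds and difference constraints, so it is closed under coordinatewise maximum and minimum. For a given prediction vector $h$, dynamic programming over the pairs $(i,r_i)$ minimizes $\|r-h\|_2^2$ over $\mathcal Z$ in polynomial time.

Let $r^*$ be optimal, with fitted vector $h^*$. Let $r\in\mathcal Z$ be comparable with $r^*$, and put $s=\|r-r^*\|_1$. Refitting the intercept, as in Theorem 2, gives
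$$\|r-h^*\|_2^2-\|r^*-h^*\|_2^2\ge s^2/n.$$
Replacing $h^*$ by $h$ changes the left side by at most $2s\|h-h^*\|_\infty$. By Lemma 2, the dynamic program returns $r^*$ whenever $\|h-h^*\|_\infty\le1/(4n)$.

It remains to enumerate such an $h$. Remove dependent features, so that $d\le n$. By exhaustive search, choose $d$ rows of the feature matrix with the largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. It therefore suffices to approximate $h^*$ within $1/(4nd)$ on the chosen rows. Since $\|h^*\|_\infty\le\|r^*\|_2\le(n+\lambda)^2$, this takes $(n+\lambda)^{O(d)}$ guesses. Refit each resulting rank vector and keep the best. ∎

**Corollary 1.** *Suppose $K$ is divided into consecutive segments, each with its own line. Virtual keys lie within segments and share one budget $\lambda$. For either loss, the total loss can be minimized in time polynomial in $n$, $\lambda$ and $\log U$. This remains true if only the number of segments is prescribed.*

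*Proof.* Insertions in one segment add a constant to all ranks in each later segment, and that segment's intercept absorbs it. The total loss is thus a sum of independent terms. Apply Theorem 3 or 5 to every interval of $K$ and every budget up to $\lambda$; a single key has loss zero. Combine the results by dynamic programming over the last key covered, the number of segments, and the budget used. ∎

## 6 Hardness

**Theorem 6.** *If $\lambda$ is written in binary, it is NP-hard to decide whether the optimal loss is at most a given rational number. This holds for both $E$ and $E_0$, with a single line.*

**Theorem 7.** *Under the Exponential Time Hypothesis (ETH), the real-key version with $d$ features has no $f(d)(n+\lambda)^{o(d)}$-time algorithm for any computable $f$. This holds even if all input numbers have $O(\log n)$ bits.*

Both results come from the integrality of ranks, which links smoothing to simultaneous Diophantine approximation. Lagarias [9] proved a version of that problem NP-hard. Our reductions are direct.

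Let $\omega(x)=\min_{z\in\mathbb Z}(x-z)^2$. This function has period 1, is 1-Lipschitz, and is at most $1/4$. The following lemma expresses a divisibility test as a sum of rounding errors.

**Lemma 6.** *Let $\mu\ge3$ be an integer. Put $c_0=3$, $c_1=c_{\mu-1}=0$, and $c_u=1$ for $2\le u\le\mu-2$. There is a rational constant $C_\mu$ such that, for every integer $x$,*
$$\sum_{u=0}^{\mu-1}c_u\,\omega\Bigl(\frac{x+u}\mu+\frac12\Bigr)=C_\mu+\frac2\mu\,\mathbf 1[\mu\text{ divides }x].$$

*Proof.* The function $h(x)=\omega(x/\mu+1/2)$ has period $\mu$ and equals $(x/\mu-1/2)^2$ on $[0,\mu]$. The left side is the sum of $h$ over one period, plus $2h(x)-h(x-1)-h(x+1)$. This last expression equals $2/\mu-2/\mu^2$ if $\mu$ divides $x$, and $-2/\mu^2$ otherwise. ∎

*Proof sketch of Theorems 6 and 7.* Auxiliary keys force the model parameters close to integers. The residues of these integers encode a truth assignment in Theorem 6 and a list of vertices in Theorem 7. Further keys contribute the terms of Lemma 6, which penalize each violated constraint. Appendices A and B give the full proofs.

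## 7 Discussion

**On the Mean Squared Error.** Theorems 3 and 4 solve each size $m$ separately. They therefore also apply to the mean squared error, and to objectives with a nonnegative storage penalty depending on $m$.

**On Smoothing and Poisoning.** Keys that maximize the loss form runs attached to real keys [11]. By Theorem 1, a floating key of rank $r$ in a minimizer lies within $1/2$ of $(\ell^*)^{-1}(r)$. Its location depends on the entire regression, which is why our algorithms search over lines.

**On the Budget.** An index must allocate its $n+\lambda$ slots. Time polynomial in $\lambda$ is therefore polynomial in the size of the index. Theorem 6 concerns budgets for which the index itself could be exponentially large.

## 8 Limitations and Future Work

The exponent in Theorem 3 is large, and Algorithm 1 is not intended for practical use. Theorem 4 is the natural candidate for implementation, but we have not evaluated it experimentally.

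For general features, we treat only the real-key loss. The full loss for polynomial models remains open. We also do not treat hierarchical indexes whose routing changes as a result of the insertions.

## 9 Conclusion

Optimal least-squares CDF smoothing is solvable in polynomial time for every polynomially bounded budget, and it is NP-hard for budgets written in binary. The algorithm rests on two facts. A fixed line makes the virtual keys independent, and refitting the intercept makes a jointly optimal solution stable enough to be found on a grid.

## Appendix A. Proof of Theorem 6

**Encoding a formula.** We reduce from 3SAT using the prime encoding of Stockmeyer and Meyer [13] (see also [6]). Assume that some clause is not a tautology. Assign the first odd primes to the variables, and let $\Pi$ be their product. An integer $q$ makes a variable true exactly when the variable's prime divides $q$.

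The truth of a clause depends only on $q$ modulo the product $\mu$ of its distinct primes. For every residue $a$ that falsifies the clause, apply Lemma 6 to $x=q-a$. Listing all terms with multiplicity gives
$$\Psi(q)=\sum_{i=1}^B\omega(\alpha_iq+\beta_i),\qquad \gamma\le\alpha_i\le\tfrac13,\quad 0\le\beta_i<1,$$
where $1/\gamma$ is the largest modulus. Both $B$ and $1/\gamma$ are polynomially bounded.

Let $C$ be the sum of the constants from Lemma 6. Then $\Psi(q)=C$ if $q$ satisfies the formula, and $\Psi(q)\ge C+2\gamma$ otherwise. Also $C+\gamma\le B$.

**The instance.** Set
$$\varepsilon=\frac\gamma{8B},\qquad S=\frac B{\varepsilon^2},\qquad T=\frac{4BS^2}{\varepsilon^2},\qquad Q=\frac{4\Pi(B+T^2)}\gamma .$$
The numbers $S,T,Q$ are integers, and $S,T$ are polynomially bounded. Take the $n=2T+1+B$ rational keys
$$0,1,\dots,T;\qquad \frac1Q,\frac2Q,\dots,\frac TQ;\qquad \tau_i=i+\alpha_i+\frac{\beta_i}Q\quad(1\le i\le B).$$
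They lie in $[0,T]$, at mutual distance at least $1/Q$. Put $\lambda=T(Q+\Pi)+1-n$.

To obtain integer keys, multiply them by $D$, the least multiple of $2\Pi Q$ with $D\ge(Q+\Pi)\lambda/\gamma$. All numbers have polynomial bit length. The threshold is $C+\gamma$. We work in unscaled coordinates, where virtual keys must be multiples of $1/D$.

**A satisfiable formula gives a small full loss.** Choose a satisfying integer $q\in[Q,Q+\Pi)$, and let $\ell(x)=qx+1$. Give each real key $x$ the rank $\lfloor\ell(x)+1/2\rfloor$. These ranks increase strictly, since $q/Q\ge1$.

The keys $0,\dots,T$ have zero residual. Since $\omega$ is 1-Lipschitz, the loss on the real keys is at most
$$C+(T^2+B)\Pi/Q=C+\gamma/4.$$

For each unused rank $r\le qT+1$, insert the multiple of $1/D$ nearest to $(r-1)/q$. Its residual is at most $q/(2D)<1/2$ in absolute value. Every key assigned rank $r$ now has its $\ell$-value in $[r-1/2,r+1/2)$. The keys are therefore distinct and have exactly their assigned ranks.

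At most $\lambda$ keys were inserted, and they contribute at most $\lambda q^2/(4D^2)\le\gamma/4$. Hence $E_0(V)\le E(V)\le C+\gamma/2$.

**A small real-key loss gives a satisfying assignment.** Suppose a feasible set and a line $\ell(x)=wx+b$ have loss at most $C+\gamma\le B$ on the real keys. Let $q$ be an integer nearest to $w$, put $\eta=w-q$, and let $e_u$ be the residual at the key $u\in\{0,\dots,T\}$.

Ranks are integers, so $|\eta|\le|e_u|+|e_{u+1}|$ for $u<T$. Squaring and summing gives $T\eta^2\le4B$, that is, $|\eta|\le\varepsilon/S$. Some $u<S$ has $|e_u|\le\sqrt{B/S}=\varepsilon$. It follows that $b$ is within $2\varepsilon$ of an integer.

The key $0$ has rank 1, the key $T/Q$ has rank at least $T+1$, and the key $T$ has rank at most $T(Q+\Pi)+1$. Each residual is at most $\sqrt B$ in absolute value, so
$$1-\frac{2\sqrt B}T\le\frac wQ\le1+\frac\Pi Q+\frac{2\sqrt B}{TQ}.$$
Thus $|w/Q-1|\le\varepsilon$. Now
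$$\ell(\tau_i)=qi+(\alpha_iq+\beta_i)+\eta(i+\alpha_i)+\beta_i(w/Q-1)+b.$$
Since $i+\alpha_i\le S$, this differs from $\alpha_iq+\beta_i$ by at most $4\varepsilon$ modulo 1. Consequently,
$$C+\gamma\ge\sum_i\omega(\ell(\tau_i))\ge\Psi(q)-4B\varepsilon=\Psi(q)-\gamma/2.$$
So $\Psi(q)<C+2\gamma$, and $q$ satisfies the formula. Because $E_0\le E$, the reduction is valid for both losses. ∎

## Appendix B. Proof of Theorem 7

Under ETH, no algorithm decides in time $f(c)L^{o(c)}$ whether a graph on $L$ vertices has a clique of size $c$, for any computable $f$ [2]. Let the vertices be $0,\dots,L-1$, with $2\le c\le L$.

**Encoding a clique.** Let $p_1<\dots<p_c=p$ be the first $c$ odd primes that are at least $L$. Consider each pair $a<a'$ and each pair of residues $(u,u')$ modulo $(p_a,p_{a'})$ that is not an edge, including residues that are not vertices. Apply Lemma 6 with
$$\mu=p_ap_{a'},\qquad x=p_{a'}(q_a-u)+p_a(q_{a'}-u').$$
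Here $\mu$ divides $x$ exactly when $q_a\equiv u \pmod{p_a}$ and $q_{a'}\equiv u' \pmod{p_{a'}}$.

We obtain affine forms $\varphi_1,\dots,\varphi_B$, each of the shape $q_a/p_a+q_{a'}/p_{a'}+\beta$ with $0\le\beta<1$. Put $\Psi(q)=\sum_{j\le B}\omega(\varphi_j(q))$ and $\gamma=p^{-2}$, and let $C$ be the sum of the constants from Lemma 6. For $q\in\mathbb Z^c$, we have $\Psi(q)=C$ if its residues form a clique, and $\Psi(q)\ge C+2\gamma$ otherwise. Again $C+\gamma\le B$.

**The instance.** Put $\varepsilon=\gamma/(8B)$ and $S=B/\varepsilon^2$. Append $S$ copies of each coordinate form $q\mapsto q_a$. This gives $B'=B+cS$ forms, which we write as $\varphi_j(q)=\langle g_j,q\rangle+\beta_j$.

Let $P=p+1$, and let $T$ be the least even integer that is at least $\max(72B/\varepsilon^2,\,PB'+1)$. The keys are $1,\dots,T$ and $T+2Pj$ for $1\le j\le B'$. The budget is $\lambda=2PB'$.

The model has $d=c+2$ parameters $(b,w,q)$. It predicts $b+wi$ at the key $i\le T$, and
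$$b+w(T+Pj+\beta_j)+\langle g_j,q\rangle$$
at the key $T+2Pj$. The threshold is $C+\gamma$. We have $L\le n$ and $n+\lambda=L^{O(1)}$, and the keys and features have $O(\log L)$ bits.

**A clique gives loss $C$.** Let $q$ list its vertices, and take $b=0$ and $w=1$. Every $\varphi_j(q)$ lies in $[0,p]$. Give the key $T+2Pj$ the rank $T+Pj+\lfloor\varphi_j(q)+1/2\rfloor$. From the key $T$ onward, consecutive ranks differ by between 1 and $2P-1$. They are therefore attainable within the budget, and the loss is $\Psi(q)=C$.

**Loss at most $C+\gamma$ gives a clique.** The first $T$ keys are consecutive, so their ranks are $1,\dots,T$. Thus $\delta(x)=b+(w-1)x$ satisfies $\sum_{i\le T}\delta(i)^2\le B$. Averaging over each half of these keys gives $|\delta|\le\sqrt{2B/T}$ at $T/4+1/2$ and at $3T/4+1/2$. Linear extrapolation yields
$$|\delta(x)|\le6\sqrt{2B/T}\le\varepsilon\qquad(T\le x\le2T).$$
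The prediction at $T+2Pj$ is therefore within $\varepsilon$ of $\varphi_j(q)$ modulo 1.

For each $a$, one of the $S$ copies of its coordinate form has residual at most $\varepsilon$ in absolute value. Hence $q$ is within $2\varepsilon$, in every coordinate, of an integer vector $q^\circ$. For $j\le B$, the prediction is then within $3\varepsilon$ of $\varphi_j(q^\circ)$ modulo 1. It follows that
$$\Psi(q^\circ)\le C+\gamma+3B\varepsilon<C+2\gamma,$$
so the residues of $q^\circ$ form a clique.

An $f(d)(n+\lambda)^{o(d)}$-time algorithm would thus decide the clique problem in time $f(c+2)L^{o(c)}$, contradicting ETH. ∎
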